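\documentclass[12pt]{article}
\usepackage{times,amssymb,amsmath,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\tf}{\widetilde{f}}
\newcommand{\hg}{\widehat{g}}

\begin{document}

\title{\Large\bf Consistency of kernel-based structure learning\\
via sequentially chosen subgradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variables on which a target function depends can be recovered by fitting a
regularized M-estimator in a reproducing kernel Hilbert space (RKHS) and
thresholding the empirical norms of its partial derivatives. He, Ge and Feng
showed that these norms are uniformly consistent for a large family of convex,
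possibly nondifferentiable losses. This paper gives a short and elementary proof
of their theorem. We visit the observations one at a time, and at each of them
we take the left or the right derivative of the loss according to the sign of a
running sum. The sum is then a random walk with no outward drift, and its final
length bounds the estimation error. The proof needs no empirical process,
operator theory, representer theorem or localization. It yields the theorem
under the original assumptions, with the factor $(\log n)^{q/2}$ removed and the
exponent $3/16$ raised to at least $1/4$.
\end{abstract}

\section{Introduction}

Partial derivatives describe the structure of a function without reference to a
model, and so they are a natural basis for nonparametric variable selection
\citep{Rosasco2013,Yang2016}. For the squared loss, \citet{HeWangLv} proposed to
differentiate a kernel ridge estimator and threshold the empirical norms of its
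derivatives. \citet{HeGeFeng} extended the procedure to convex, locally
Lipschitz losses, among them the check loss and the hinge loss. Their main
result, Theorem 1 of that paper, bounds the error of all $p$ estimated norms
simultaneously, and it is the basis of their selection guarantees. They describe
its proof as resting on empirical processes and functional operators. That proof
is in a supplement which we have not consulted.

The difficulty is to bound the RKHS distance between the regularized empirical
minimizer $\hf$ and its population counterpart $\tf$ when the loss has kinks.
The most direct existing route that we know, and the closest to ours, uses the
general representer theorem \citep{Steinwart2003,DeVito2004}; see
\citet[Chapters 5 and 6]{SC2008}. This theorem provides a single measurable
choice of subgradients at $\tf$ for which the regularized score has mean zero,
and a Hilbert space concentration inequality is then applied to the score. For a
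differentiable loss there is nothing to choose \citep[see also][]{Milz2021}. In
general, the existence of such a choice is derived from the subdifferential
calculus of integral functionals. A second route is algorithmic stability
\citep{BE2002,SSSS2009,Nguyen2026}. It compares minimizers on neighbouring
samples and needs a Lipschitz bound wherever these random minimizers lie, so a
locally Lipschitz loss calls for an additional localization. A third route is
symmetrization and contraction, used recently by \citet{Kalogridis2026} to
obtain sharp $\mathcal{L}^2$ rates under different assumptions.

This paper starts from the observation that a mean-zero score is more than one
needs. Any subgradients at the $n$ observations give a valid bound on
$\|\hf-\tf\|_K$, so the choice at one observation may depend on the earlier
ones. We make the choice that is least aligned with the sum accumulated so far.
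This steering rule is the idea behind the approachability theorem of
\citet{Blackwell1956}, and sequential selections from random sets were also
studied by \citet{AH1981}. We have not seen it applied to the present problem.

The argument has three features.
\begin{enumerate}
\item[(i)] An explicit sign rule replaces the general representer theorem. The
loss enters the sampling argument only through its one-sided derivatives at the
deterministic function $\tf$, so no preliminary bound on $\hf$ and no truncation
of the response are required.
\item[(ii)] One tail bound, proved here in a paragraph, handles both $\hf$ and
the $p$ empirical norms. No concentration inequality is quoted other than
Markov's.
\item[(iii)] The theorem is obtained in full, with explicit constants and a
sharper rate. The order of our bound on $\|\hf-\tf\|_K$ is known from the first
route above, which would also give the sharper rate. The contribution is the
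proof.
\end{enumerate}

Section \ref{sec:pre} recalls the setting, and Section \ref{sec:con} presents
the construction. The theorems are stated in Section \ref{sec:stat}, and Section
\ref{sec:dis} contains closing remarks. Complete proofs are in the Supplementary
Material at the end of the paper.

\section{Preambles and Methodology}\label{sec:pre}

\subsection{The family of loss functions}

Let $z=(\bx,y)$ be a random pair, with $\bx$ in a compact set
$\cX\subset\mathbb{R}^p$ and $y\in\mathcal{Y}\subset\mathbb{R}$. Let
$z_i=(\bx_i,y_i)$, $i=1,\dots,n$, be independent copies of $z$, where $n\ge2$. A
measurable loss $L:\mathcal{Y}\times\mathbb{R}\to[0,\infty)$ defines the risk
$\cE(f)=EL(y,f(\bx))$. Assumptions 1--5 below are those of \citet{HeGeFeng},
with the same numbering.

\medskip\noindent{\bf Assumption 1:}
\begin{itemize}
\item[(1)] For some $c_1>0$ and $q\ge1$, we have
$L(y,\omega)\le c_1(|y|^q+|\omega|^q)$ for all $y$ and $\omega$.
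\item[(2)] Each $L(y,\cdot)$ is convex. For every $V\ge0$ there is $c_2(V)>0$
such that $L(y,\cdot)$ is $c_2(V)$-Lipschitz on $[-V,V]$ for all $y$.
\end{itemize}

Let $\HK$ be the RKHS of a kernel $K$ on $\cX$, and write $K_\bx=K(\bx,\cdot)$,
so that $f(\bx)=\langle f,K_\bx\rangle_K$. The risk is taken to attain a finite
minimum over $\HK$, and the target $f^*$ is the minimizer of smallest norm. For
$\lambda_n\in(0,1]$, the estimator and its population version are
\[
\hf=\argmin_{f\in\HK}\ \frac1n\sum_{i=1}^nL(y_i,f(\bx_i))+\lambda_n\|f\|_K^2,
\qquad
\tf=\argmin_{f\in\HK}\ \cE(f)+\lambda_n\|f\|_K^2 .
\]

\subsection{Gradient functions and the structures they define}

The method is built on the derivative reproducing property \citep{Zhou2008}. If
$K$ is of class $C^2$, then $\partial_lK_\bx=\partial K(\bx,\cdot)/\partial x^l$
belongs to $\HK$ and
\begin{equation}\label{eq:rep}
\frac{\partial f(\bx)}{\partial x^l}=\langle f,\partial_lK_\bx\rangle_K
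\qquad\text{for all } f\in\HK .
\end{equation}
If $K$ is of class $C^4$, the same holds for
$\partial^2f/\partial x^l\partial x^k$ and $\partial_{lk}K_\bx$. We assume this
smoothness, as \citet{HeGeFeng} do. Denote the first and second partial
derivatives of $f^*$ by $g_l^*$ and $g_{lk}^*$, and those of $\hf$ by $\hg_l$
and $\hg_{lk}$. Put $\|g\|_2^2=Eg(\bx)^2$ and
$\|g\|_n^2=n^{-1}\sum_ig(\bx_i)^2$.

Given thresholds $v_n$ and $v_n'$, the sets of interest and their estimates are
\begin{align*}
\cA^*&=\{l:\|g_l^*\|_2^2>0\},&
\cA_2^*&=\{l\in\cA^*:\|g_{lk}^*\|_2^2>0\text{ for some }k\in\cA^*\},\\
\widehat\cA&=\{l:\|\hg_l\|_n^2>v_n\},&
\widehat\cA_2&=\{l\in\widehat\cA:\|\hg_{lk}\|_n^2>v_n'
\text{ for some }k\in\widehat\cA\}.
\end{align*}
Sparse learning asks for $\cA^*$. Interaction selection and model
identification, as formulated by \citet{HeGeFeng}, both ask for the partition of
$\cA^*$ into $\cA_2^*$ and its complement.

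\section{The Proposed Construction}\label{sec:con}

Let $L'_-$ and $L'_+$ be the left and right derivatives of $L$ in its second
argument. For $z=(\bx,y)$ and $v\in\HK$, define
\begin{equation}\label{eq:rule}
a(z,v)=\begin{cases}
L'_-(y,\tf(\bx)),& v(\bx)\ge0,\\
L'_+(y,\tf(\bx)),& v(\bx)<0,
\end{cases}
\qquad
D(z,v)=a(z,v)K_\bx+2\lambda_n\tf ,
\end{equation}
and pass through the sample once, setting
\begin{equation}\label{eq:walk}
S_0=0,\qquad S_i=S_{i-1}+D(z_i,S_{i-1}),\quad i=1,\dots,n .
\end{equation}
This walk serves only the analysis, and the estimator is unchanged.

Two facts make it useful. Since each $a(z_i,S_{i-1})$ is a subgradient, the
optimality of $\hf$ gives $\|\hf-\tf\|_K\le\|S_n\|_K/(n\lambda_n)$. Since
$-\langle D(z,v),v\rangle_K$ is the one-sided derivative of the regularized loss
at $\tf$ in the direction $-v$, the optimality of $\tf$ gives
$E\langle D(z,v),v\rangle_K\le0$. The cross term in the expansion of
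$E\|S_i\|_K^2$ is therefore never positive, and $S_n$ has length of order at
most $\sqrt n$. The next lemma is the exponential form of this last statement.

\begin{lemma}\label{lem:walk}
Let $H$ be a separable real Hilbert space, and let $D(z,v)\in H$ be any
measurable function of $z$ and $v\in H$. Suppose that $\|D(z,v)\|\le B$
everywhere and that $E\langle D(z,v),v\rangle\le0$ for each fixed $v$. Then for
every $\eta\in(0,1)$, with probability at least $1-\eta$, the walk
\eqref{eq:walk} satisfies
\[
\frac{\|S_n\|}{n}\le B\sqrt{\frac{2\log(2/\eta)}{n}} .
\]
\end{lemma}

For martingales, this is the inequality of \citet[Theorem 3.5]{Pinelis1994}. Our
proof takes the hyperbolic cosine from that work and the chord bound from
\citet{Hoeffding1963}.

\section{Statistical Properties}\label{sec:stat}

\subsection{Estimation consistency of gradient functions}

The main theorem needs a bound on the kernel and a rate for the approximation
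error.

\medskip\noindent{\bf Assumption 2:} For some $\kappa_1,\kappa_2>0$, we have
$\|K_\bx\|_K\le\kappa_1$ and $\|\partial_lK_\bx\|_K\le\kappa_2$ for all $\bx$
and $l$.

\medskip\noindent{\bf Assumption 3:} For some $c_3,\theta>0$, we have
$\|\tf-f^*\|_K\le c_3\lambda_n^\theta$.

\medskip
Assumption 3 was originally written as an equality, but the inequality suffices.
Define
\[
\Theta=\min\Big\{\frac3{16},\frac{\theta}{4q}\Big\},\qquad
\Theta_0=\min\Big\{\frac12-\frac1{4q},\frac{\theta}{4q}\Big\}\ge\Theta ,
\]
and, for $b>0$,
\begin{gather*}
R=\|f^*\|_K,\qquad M=\kappa_1\,c_2(\kappa_1R+1)+2R,\\
C_b=(\sqrt2\,M+c_3)(\sqrt{2b}\,M+c_3+2R)+\sqrt2\,R^2 .
\end{gather*}
Here $c_2(\kappa_1R+1)$ is the Lipschitz constant for $V=\kappa_1R+1$.

\begin{theorem}\label{thm:main}
Let Assumptions 1--3 hold, and take $\lambda_n=n^{-1/(4q)}$.
\begin{itemize}
\item[(a)] If $\delta\in(0,1)$ and $\log(4/\delta)\le b\sqrt n$, then with
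probability at least $1-\delta$,
\[
\max_{1\le l\le p}\big|\|\hg_l\|_n^2-\|g_l^*\|_2^2\big|
\le\kappa_2^2\,C_b\Big(\log\frac{4p}{\delta}\Big)^{1/2}n^{-\Theta_0}.
\]
\item[(b)] There is a constant $c_4>0$, depending only on $\kappa_2$, $c_3$,
$q$, $M$, $R$ and $E|y|$, such that for every $\delta_n\in(0,1)$ with
$\delta_n\ge2(\log n)^{-1/q}E|y|$, with probability at least $1-\delta_n$,
\[
\max_{1\le l\le p}\big|\|\hg_l\|_n^2-\|g_l^*\|_2^2\big|
\le c_4\Big(\log\frac{4p}{\delta_n}\Big)^{1/2}(\log n)^{q/2}\,n^{-\Theta}.
\]
\end{itemize}
\end{theorem}

Part (b) is Theorem 1 of \citet{HeGeFeng}. Their statement prints
$-\theta/(4q)$ in the definition of $\Theta$. We use the positive sign, which
appears in their Theorem 2 and gives the stronger assertion. Part (a) has the
sharper rate and, with $b=1$, allows failure probabilities as small as
$4e^{-\sqrt n}$ for every loss in the family. Neither part restricts $p$ in
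terms of $n$.

One more bound on the kernel covers the second derivatives.

\medskip\noindent{\bf Assumption 4:} For some $\kappa_3>0$, we have
$\|\partial_{lk}K_\bx\|_K\le\kappa_3$ for all $\bx$, $l$ and $k$.

\begin{theorem}\label{thm:second}
Let Assumptions 1--4 hold, take $\lambda_n=n^{-1/(4q)}$, and let $J$ be a
nonrandom, nonempty set of index pairs. Then both parts of Theorem
\ref{thm:main} hold for
$\max_{(l,k)\in J}\big|\|\hg_{lk}\|_n^2-\|g_{lk}^*\|_2^2\big|$, with $\kappa_3$
in place of $\kappa_2$ and $|J|$ in place of $p$.
\end{theorem}

Taking all $p^2$ pairs gives Theorem 2 of \citet{HeGeFeng}.

\subsection{Consistency of sparse learning}

For the selection results, $\lambda_n=n^{-1/(4q)}$ and $\delta_n\in(0,1)$ is an
arbitrary sequence. The dimension may grow with $n$, provided that the constants
in the assumptions are fixed and $R$ stays bounded. The following condition
bounds the signal from below.

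\medskip\noindent{\bf Assumption 5:} For some $c_6>0$ and $\xi_1>q/2$, every
$l\in\cA^*$ satisfies $\|g_l^*\|_2^2>2v_n$, where
$v_n=\frac{c_6}{2}\big(\log\frac{4p}{\delta_n}\big)^{1/2}
(\log n)^{\xi_1}n^{-\Theta}$.

\begin{theorem}[Sparse learning]\label{thm:sparse}
Under Assumptions 1--3 and 5, $P(\widehat\cA=\cA^*)\ge1-1/n$ for all large $n$.
\end{theorem}

This is Theorem 3 of \citet{HeGeFeng}, with an explicit bound on the probability
of error.

\subsection{Consistency of interaction selection/model identification}

Let $p_0=|\cA^*|\ge1$. The second-order signal condition below is implied by
either of Assumptions 6 and 7 of \citet{HeGeFeng}.

\medskip\noindent{\bf Assumption 6:} For some $c_7>0$ and $\xi_2>q/2$, every
$l\in\cA_2^*$ satisfies $\max_{k\in\cA^*}\|g_{lk}^*\|_2^2>2v_n'$, where
$v_n'=\frac{c_7}{2}\big(\log\frac{4p_0^2}{\delta_n}\big)^{1/2}
(\log n)^{\xi_2}n^{-\Theta}$.

\begin{theorem}[Second-order structure]\label{thm:inter}
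Under Assumptions 1--6,
$P(\widehat\cA=\cA^*,\ \widehat\cA_2=\cA_2^*)\ge1-2/n$ for all large $n$.
\end{theorem}

This gives the conclusions of their Theorems 4 and 5. We list Assumption 4
explicitly because the result relies on Theorem \ref{thm:second}.

\section{Discussion}\label{sec:dis}

The optimality of $\tf$ says that for each direction there is a choice of
subgradients whose mean score has a nonpositive component in that direction. The
general representer theorem exchanges the two quantifiers and finds one choice
that serves all directions. The walk \eqref{eq:walk} meets only one direction at
each step, so the exchange is never needed.

The particular value of $\lambda_n$ matters only in the final substitution. If
Assumption 3 holds at $\lambda_n=n^{-1/(2\theta+2)}$, then inequality
\eqref{eq:master} below gives an error of order
$n^{-\theta/(2\theta+2)}+\sqrt{\log(4p)/n}$ at any fixed confidence level. For
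$\theta=r-1/2$, the first exponent is the one obtained by \citet{HeWangLv} for
the squared loss. We make no use of the eigenvalue decay of the kernel, and we
do not claim that these rates are optimal.

\section*{Supplementary Material}

\begin{proof}[\bf Proof of Lemma \ref{lem:walk}]
We may assume $B>0$. For $t>0$, the function
$\psi(w)=\cosh(t\sqrt w)=\sum_{k\ge0}t^{2k}w^k/(2k)!$ is increasing and convex
on $[0,\infty)$. Fix $v$, and put $r=\|v\|$ and
$W=r^2+B^2+2\langle D(z,v),v\rangle$. Then $\|v+D(z,v)\|^2\le W$. Moreover, $W$
lies in $[(r-B)^2,(r+B)^2]$, and its mean is at most the midpoint $r^2+B^2$ of
this interval. On the interval, $\psi$ lies below its chord, which is
nondecreasing. Hence
\[
E\cosh\big(t\|v+D(z,v)\|\big)\le E\psi(W)
\le\frac{\cosh(t(r-B))+\cosh(t(r+B))}{2}=\cosh(tr)\cosh(tB).
\]
Since $z_i$ is independent of $S_{i-1}$, induction gives
$E\cosh(t\|S_n\|)\le\cosh^n(tB)\le e^{nt^2B^2/2}$. By Markov's inequality,
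$P(\|S_n\|>s)\le2e^{-ts+nt^2B^2/2}$. Take $s=B\sqrt{2n\log(2/\eta)}$ and
$t=s/(nB^2)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Let $D$ and $S_i$ be given by \eqref{eq:rule} and \eqref{eq:walk}. As $K$ is
continuous, $\bx\mapsto K_\bx$ is continuous and $\HK$ is separable. The
functions $L'_\pm$ are limits of difference quotients, so $D$ is measurable.

\smallskip\noindent{\it Step 1: the optimality of $\tf$.}
We have
$\cE(\tf)+\lambda_n\|\tf\|_K^2\le\cE(f^*)+\lambda_nR^2\le\cE(\tf)+\lambda_nR^2$,
so $\|\tf\|_K\le R$ and $|\tf(\bx)|\le\kappa_1R$. Assumption 1(2) with
$V=\kappa_1R+1$ then gives $\|D(z,v)\|_K\le M$. Fix $v\in\HK$. By the choice of
side in \eqref{eq:rule},
\[
\lim_{t\downarrow0}\frac{L(y,\tf(\bx)-tv(\bx))-L(y,\tf(\bx))}{t}
=-a(z,v)\,v(\bx),
\]
and the quotient is bounded in absolute value by $c_2(V)\kappa_1\|v\|_K$ once
$t\kappa_1\|v\|_K\le1$. Since $\tf$ is a minimizer, bounded convergence yields
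\[
0\le\lim_{t\downarrow0}
\frac{\cE(\tf-tv)+\lambda_n\|\tf-tv\|_K^2-\cE(\tf)-\lambda_n\|\tf\|_K^2}{t}
=-E\langle D(z,v),v\rangle_K .
\]
Thus Lemma \ref{lem:walk} applies with $B=M$.

\smallskip\noindent{\it Step 2: the optimality of $\hf$.}
Put $u=\hf-\tf$. A convex function lies above both of its one-sided tangent
lines, so
\begin{align*}
0&\ge\frac1n\sum_{i=1}^n\big\{L(y_i,\hf(\bx_i))-L(y_i,\tf(\bx_i))\big\}
+\lambda_n\big(\|\hf\|_K^2-\|\tf\|_K^2\big)\\
&\ge\frac1n\sum_{i=1}^na(z_i,S_{i-1})\,u(\bx_i)
+2\lambda_n\langle\tf,u\rangle_K+\lambda_n\|u\|_K^2
=\frac1n\langle S_n,u\rangle_K+\lambda_n\|u\|_K^2 .
\end{align*}
By the Cauchy--Schwarz inequality, $\|u\|_K\le\|S_n\|_K/(n\lambda_n)$. Lemma
\ref{lem:walk} and Assumption 3 now show that, with probability at least
$1-\delta/2$,
\begin{equation}\label{eq:eps}
\|\hf-f^*\|_K\le\varepsilon:=
\frac{M\sqrt{2\log(4/\delta)}}{\lambda_n\sqrt n}+c_3\lambda_n^\theta .
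\end{equation}

\smallskip\noindent{\it Step 3: the gradient functions.}
By \eqref{eq:rep}, $|g_l^*|\le\kappa_2R$ on $\cX$. When \eqref{eq:eps} holds, we
also have $|\hg_l-g_l^*|\le\kappa_2\varepsilon$ on $\cX$, and hence
$\big|\|\hg_l\|_n^2-\|g_l^*\|_n^2\big|\le\kappa_2^2\varepsilon(\varepsilon+2R)$
for all $l$. For each $l$, apply Lemma \ref{lem:walk} in $H=\mathbb{R}$ to the
mean-zero step $g_l^*(\bx)^2-\|g_l^*\|_2^2$, with $B=\kappa_2^2R^2$ and
$\eta=\delta/(2p)$. A union bound gives, with probability at least $1-\delta$,
\begin{equation}\label{eq:master}
\max_{1\le l\le p}\big|\|\hg_l\|_n^2-\|g_l^*\|_2^2\big|
\le\kappa_2^2\Big\{\varepsilon(\varepsilon+2R)
+R^2\sqrt{\frac{2\log(4p/\delta)}{n}}\Big\}.
\end{equation}

It remains to substitute $\lambda_n=n^{-1/(4q)}$. We have
$\lambda_n\sqrt n\ge\max\{n^{\Theta_0},n^{1/4}\}$,
$\lambda_n^\theta\le n^{-\Theta_0}$ and $\log(4p/\delta)>1$. Under the condition
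of part (a), it follows that
\[
\varepsilon\le(\sqrt2\,M+c_3)\Big(\log\frac{4p}{\delta}\Big)^{1/2}n^{-\Theta_0}
\qquad\text{and}\qquad
\varepsilon+2R\le\sqrt{2b}\,M+c_3+2R .
\]
Since $n^{-1/2}\le n^{-\Theta_0}$, inequality \eqref{eq:master} proves (a).

For (b), suppose first that $E|y|>0$. Then
\[
\log\frac4{\delta_n}\le\frac4{\delta_n}\le\frac{2(\log n)^{1/q}}{E|y|}
\le\frac{2\sqrt n}{E|y|},
\]
so (a) applies with $b=2/E|y|$. As $\Theta_0\ge\Theta$ and $n\ge2$, we may take
$c_4=\kappa_2^2C_b(\log2)^{-q/2}$. If $E|y|=0$, then $L(y,0)=0$ almost surely by
Assumption 1(1). In that case $\hf=f^*=0$ almost surely, and the error is zero.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:second}]
Steps 1 and 2 above do not involve partial derivatives in $\bx$. The rest of the
proof uses only the number of derivatives considered and the fact that each is
bounded on $\cX$ by $\kappa_2\|f\|_K$ for $f\in\HK$. Here there are $|J|$
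derivatives, and each is bounded by $\kappa_3\|f\|_K$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:sparse}]
Since $\log(4n)\le2\sqrt n$, Theorem \ref{thm:main}(a) applies with $\delta=1/n$
and $b=2$. We have $\log(4pn)\le(1+\log n)\log(4p/\delta_n)$, so the ratio of the
resulting bound to $v_n$ is $O((\log n)^{1/2-\xi_1})$. This tends to zero
because $\xi_1>1/2$. For large $n$, therefore, with probability at least
$1-1/n$, every $\|\hg_l\|_n^2$ is within $v_n$ of $\|g_l^*\|_2^2$. It then
exceeds $v_n$ for $l\in\cA^*$ and is at most $v_n$ for $l\notin\cA^*$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:inter}]
Apply Theorem \ref{thm:second} with $J=\cA^*\times\cA^*$, $\delta=1/n$ and
$b=2$. As in the preceding proof, for large $n$ and with probability at least
$1-1/n$, every $\|\hg_{lk}\|_n^2$ with $(l,k)\in J$ is within $v_n'$ of
$\|g_{lk}^*\|_2^2$. For $l\in\cA^*$, the quantity
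$\max_{k\in\cA^*}\|\hg_{lk}\|_n^2$ then exceeds $v_n'$ exactly when
$l\in\cA_2^*$. Intersecting with the event $\widehat\cA=\cA^*$ of Theorem
\ref{thm:sparse} completes the proof.
\end{proof}

\end{document}
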